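# The Price of Sound Manifold Smoothing: Lie Brackets Determine the Optimal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold smoothing shapes the noise of randomized smoothing by a low-rank local covariance $\Sigma_x$ and reports an ellipsoid around each input $x$. Its guarantee concerns a classifier whose covariance is frozen at $x$, so every test point certifies a different classifier. We determine how much noise a *single* classifier needs in order to be certified on all of these ellipsoids. For every smooth covariance field, and whitened radii $r$ below an explicit curvature threshold, the optimum over all noise distributions is
$$r\sqrt{\operatorname{tr}\Sigma_x}+r^2\beta_x$$
up to dimension-free constants. Here $\beta_x$ is a norm of the Lie brackets of the certified directions, computable by a semidefinite program. The optimum is attained by Gaussian noise that is bent along a paraboloid and then thickened. The matching lower bound uses Fourier analysis on a nilpotent group and the noncommutative Khintchine inequality. When the local planes are tangent to actual manifolds, soundness costs only a constant factor. Otherwise the ambient dimension $d$ can return: we exhibit a smooth field of rank about $\sqrt{2d}$ for which no scheme beats isotropic smoothing by more than a constant.

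## 1 Introduction

Randomized smoothing (RS) makes an arbitrary predictor certifiably stable by voting over noisy copies of its input (Lecuyer et al., 2019; Cohen et al., 2019). The noise costs accuracy. Certifying a ball of radius $r$ in $\mathbb R^d$ takes Gaussian noise of norm about $r\sqrt d$, even when the data vary in few directions.

Niazi et al. (2026) propose to certify only those directions. They estimate a covariance $\Sigma_x$ of rank $m\ll d$ from the neighbors of $x$, smooth with $\mathcal N(x,\sigma^2\Sigma_x)$, and obtain an ellipsoid of whitened radius $r\approx\sigma$. The noise has norm about $r\sqrt{\operatorname{tr}\Sigma_x}$, independently of $d$.

As they point out, this certificate holds the covariance fixed while the input moves. A deployed system that receives a perturbed input $z$ does not know $x$ and uses $\Sigma_z$. Gaussians on two different $m$-dimensional affine planes are mutually singular, so the vote at $x$ then says nothing about the vote at $z$. Some other noise is needed, which raises the following question.

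> *What is the least noise with which one classifier can be certified on a prescribed field of local ellipsoids?*

We answer this question field by field. A short loop inside the certified planes need not close, and its gap is a Lie bracket. A single classifier has to hide these gaps as well, although no ellipsoid contains them. Our contributions are:

- **A formula for the optimal noise.** For each smooth field we give matching upper and lower bounds (Theorem 3.2). The lower bound covers every input-dependent noise distribution and every certificate valid for all base classifiers.
- **An optimal sampler.** An explicit scheme attains the bound and keeps the usual Monte Carlo test (Section 3.4).
- **A criterion for when low rank helps.** Integrable fields need only intrinsic-dimension noise, and typical fields pay for the ambient dimension. In the worst case low rank gives no advantage (Theorem 4.1).

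## 2 Related Work

**Input-dependent smoothing.** Alfarra et al. (2022) and Eiras et al. (2022) adapt the covariance to each input and restore soundness by memorizing earlier test points. Súkeník et al. (2022) show that the variance of an isotropic Gaussian must vary very slowly in high dimension. Lyu et al. (2024) obtain sound adaptivity by conditioning on earlier noisy outputs. Khilji et al. (2026) study Gaussians conditioned on a feasible set. Each of these works analyzes a particular family of schemes.

**Lower bounds.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) bound the additive noise needed to certify a fixed norm ball. In differential privacy, Nikolov and Tang (2024) show that a semidefinite factorization norm governs the optimal unbiased noise for a fixed sensitivity set. No brackets arise in these settings, because the perturbation set does not turn with the input.

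**Smoothing on curved spaces.** Głuch and Urbanke (2020) use random partitions to obtain robustness in terms of the doubling dimension of the data. Heat-kernel smoothing has been analyzed under Ricci bounds (Chang et al., 2026) and on Carnot groups (Baudoin and Bonnefont, 2016). The latter work finds the sharp constant for the heat kernel, without optimizing over kernels.

**Summary.** To our knowledge, the optimal noise for a varying field of ellipsoids was not known. Our sampler borrows adaptive composition from Lyu et al. (2024) and iterative refinement from private mean estimation (Biswas et al., 2020). Our lower bound borrows the lifting idea of Rothschild and Stein (1976) and the link between Fisher information and Fourier uncertainty of Stam (1959).

## 3 Sound Manifold Smoothing

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_1$ for the operator, Frobenius and trace norms. Total variation (TV) and KL divergence between random variables refer to their laws. The symbols $\eta,\eta_0,\eta_1,\dots$ denote fresh independent standard Gaussian vectors.

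**Fields.** Let $1\le m\le d$. A *field* is a map $A:\mathbb R^d\to\mathbb R^{d\times m}$. It defines
$$\Sigma_x=A(x)A(x)^\top,\qquad s_x=\operatorname{tr}\Sigma_x,\qquad \mathcal E_x(r)=\{x+A(x)v:|v|\le r\}.$$
Local PCA corresponds to $A(x)=U_{x,m}\Lambda_{x,m}^{1/2}$, up to any orthogonal factor on the right. For $\kappa>0$, a field is *$\kappa$-regular* if it is $C^2$ and, for all $x$ and all unit vectors $h,h'$,
$$\|A(x)\|\le1,\qquad\|\partial_hA(x)\|\le\kappa,\qquad\|\partial_h\partial_{h'}A(x)\|\le\kappa^2 .$$

**Schemes.** A *scheme* is a Markov kernel $K$ on $\mathbb R^d$. Given a base classifier $f$, it defines the single classifier $g(x)=\arg\max_cK_x(f=c)$. Its *noise* is
$$D_K(x)=\big(\mathbb E_{Y\sim K_x}|Y-x|^2\big)^{1/2}.$$
Fix $p\in(1/2,1)$. The scheme is *$(r,p)$-sound at $x$* if, for every measurable $f$ and every class $c$,
$$K_x(f=c)\ge p\quad\Longrightarrow\quad g\equiv c\ \text{ on }\mathcal E_x(r).$$
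It is *$(r,p)$-sound* if this holds at every $x$. Soundness at $x$ implies
$$\mathrm{TV}(K_x,K_z)\le p\qquad\text{for all }z\in\mathcal E_x(r).\tag{1}$$
Otherwise some set has $K_x$-measure above $p$ and $K_z$-measure below $1/2$, and its indicator violates the definition.

### 3.2 The bracket norm

The rate at which the field turns along its own directions is the bilinear map
$$G_x(u,v)=\big(\partial_{A(x)v}A(x)\big)u,\qquad u,v\in\mathbb R^m .$$
Its antisymmetrization $\Omega_x(u,v)=G_x(u,v)-G_x(v,u)$ is the Lie bracket of the vector fields $A(\cdot)v$ and $A(\cdot)u$. Regularity gives
$$|G_x(u,v)|\le\kappa|u||v|,\qquad |G_x(u,v)-G_y(u,v)|\le2\kappa^2|x-y||u||v|.\tag{2}$$

Call a bilinear map $H:\mathbb R^m\times\mathbb R^m\to\mathbb R^n$ *contractive* if $\sum_{j=1}^m|H(e_j,v)|^2\le|v|^2$ for all $v$. The *bracket norm* of a bilinear map $G$ is
$$\beta(G)=\min\big\{\|L\|_F:\ G=q+LH,\ \ q\text{ symmetric bilinear},\ H\text{ contractive}\big\},\tag{3}$$
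where $L$ is a matrix of any compatible size. We put $\beta_x=\beta(G_x)$.

This is a semidefinite program. Let $\widehat G$ be the matrix with the $m^2$ columns $G(e_j,e_l)$ in lexicographic order. Passing to the Gram matrix of the rows of $L$ and the columns of $\widehat H$ gives
$$\beta(G)^2=\min\Big\{\operatorname{tr}S:\ \begin{pmatrix}S&\widehat G-\widehat q\\(\widehat G-\widehat q)^\top&W\end{pmatrix}\succeq0,\ \ \sum_jW_{jj}\preceq I_m\Big\},$$
where $W_{jj}$ are the diagonal $m\times m$ blocks of $W$. The minimum is attained by compactness.

**Lemma 3.1 (Properties of the bracket norm).** *Let $|G(u,v)|\le\kappa|u||v|$ and $\Omega(u,v)=G(u,v)-G(v,u)$.*

*(i) $\beta$ is a seminorm that depends only on $\Omega$. If $\Omega$ takes values in a subspace of dimension $n$, then*
$$\frac{\|\widehat\Omega\|_1}{2\sqrt m}\le\beta(G)\le\kappa\sqrt{mn}.$$

*(ii) There is a decomposition as in (3) with $\|L\|_F\le2\beta(G)$ and $\|L\|\le\kappa\sqrt{2m}$. Any such decomposition satisfies $\|\widehat G\|_F+\|L\widehat H\|_F\le(1+\sqrt2)\kappa m$.*

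### 3.3 The optimal noise level

Define
$$\nu_r(x)=r\sqrt{s_x}+r^2\beta_x,\qquad\varepsilon=\kappa^2r^2\sqrt{md}.$$
By Lemma 3.1, $r^2\beta_x\le\varepsilon/\kappa$. Small $\varepsilon$ therefore keeps the noise below the length $1/\kappa$ on which the field changes.

**Theorem 3.2 (Optimal noise for a field of ellipsoids).** *There are constants $c,C>0$, depending only on $p$, such that the following hold for every $\kappa$-regular field and every $r>0$.*

*(a) If $\varepsilon\le c/\log(2d)$, there is an $(r,p)$-sound scheme $K$ with*
$$D_K(x)\le C\big(\nu_r(x)+r\sqrt{\varepsilon m}\big)\qquad\text{for all }x.$$

*(b) Let $x$ satisfy $\varepsilon\le c\,s_x/m$, and let $\mathcal B$ be the ball of radius $C\nu_r(x)$ around $x$. Every scheme that is $(r,p)$-sound at all points of $\mathcal B$ satisfies*
$$\sup_{y\in\mathcal B}D_K(y)\ge c\,\nu_r(x).$$

*When both conditions hold, the infimum over all $(r,p)$-sound schemes therefore satisfies*
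$$\inf_K\ \sup_{y\in\mathcal B}D_K(y)\ \asymp_p\ r\sqrt{\operatorname{tr}\Sigma_x}+r^2\beta_x,$$
*and one scheme attains this order at all such $x$ simultaneously.*

The last assertion follows from (a) and (b). Indeed, $r\sqrt{\varepsilon m}\le\nu_r(x)$ under the condition of (b), and $\nu_r$ is $(\sqrt\varepsilon+2\varepsilon)$-Lipschitz by regularity, (2) and Lemma 3.1(i).

### 3.4 Sampling the optimal noise

For each $a\in\mathbb R^d$, fix a decomposition $G_a=q_a+L_aH_a$ as in Lemma 3.1(ii). Let $\Pi_a$ be the orthogonal projection onto the span of the values of $G_a$, which has rank at most $m^2$. Given an *anchor* $a$ and scales $t\ge\sigma>0$, draw $\xi\sim\mathcal N(0,\sigma^2I_m)$ and set
$$\begin{aligned}\mathrm{Step}_\sigma(x;a,t)={}&x+A(x)\xi+\tfrac12\big(q_a(\xi,\xi)-\mathbb E\,q_a(\xi,\xi)\big)\\&+\sigma^2\big(L_a\eta_1+\kappa\Pi_a\eta_2+\kappa^2\sqrt m\,t\,\eta_3\big).\end{aligned}\tag{4}$$
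The term $A(x)\xi$ is the noise of Niazi et al. The quadratic term bends it, and $L_a\eta_1$ thickens it to hide the brackets. The last two terms absorb approximation errors, with $t$ estimating $|x-a|$.

The anchor must be close to $x$, and its law must also be stable under perturbations of $x$. We produce it by iterating the same step.

**Algorithm 1.** Let $T=\lceil\log_2(2d)\rceil$, $\sigma_1^2=200Tr^2$, $\sigma_2^2=200r^2$, and $\varepsilon_\sigma=\kappa^2\sigma^2\sqrt{md}$.

1. Set $a_0=x+\sigma_1\eta_0$ and $t_0=\sigma_1\sqrt d$.
2. For $k=1,\dots,T$, set $a_k=\mathrm{Step}_{\sigma_1}(x;a_{k-1},t_{k-1})$ and $t_k^2=2\sigma_1^2m+4\sigma_1^4\beta_{a_{k-1}}^2+\varepsilon_{\sigma_1}^2t_{k-1}^2$.
3. Output $Y=\mathrm{Step}_{\sigma_2}(x;a_T,t_T)$.

**Proposition 3.3 (Certificate and noise).** *Suppose $\varepsilon\le1/(2000T)$, and let $K_x$ be the law of the output. If $K_x(f=c_A)\ge\underline p_A>1/2$, then $g(x+A(x)v)=c_A$ whenever*
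$$|v|<r\min\{1,\Phi^{-1}(\underline p_A)\}.$$
*Moreover, $D_K(x)\le C(\nu_r(x)+r\sqrt{\varepsilon m})$ for all $x$, with a universal constant $C$.*

Here $\Phi$ is the standard normal distribution function. Running the algorithm with radius $2r/\min\{1,\Phi^{-1}(p)\}$ gives Theorem 3.2(a).

## 4 Consequences

**Integrable fields.** *When is the noise level of frozen manifold smoothing achievable?* Suppose that $A$ has rank $m$ and its planes are tangent to a foliation by $m$-dimensional manifolds. Then the brackets lie in those planes. Lemma 3.1(i) gives $r^2\beta_x\le\kappa r^2m\le r\sqrt{\varepsilon m}$. In the range of Theorem 3.2 the optimal noise is therefore of order $r\sqrt{\operatorname{tr}\Sigma_x}$.

**Typical fields.** *What happens without integrability?* We always have $\beta_x\le\kappa\sqrt{m\min\{d,m^2\}}$, and random brackets attain this order (Appendix A.2). For such a field with $s_x\asymp m$ and $d\le m^2$, the optimal noise is of order
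$$r\sqrt m\,\big(1+\kappa r\sqrt d\big).$$
The ambient dimension enters at $\kappa r\asymp d^{-1/2}$, which lies inside the range of the theorem when $d\gg m\log^2d$.

**Accurately estimated planes.** *Is it enough that each plane is close to a true tangent plane?* The convergence theorems of Niazi et al. give guarantees of this pointwise kind. The next result shows that a smooth error of size $\omega$ can be amplified by $\sqrt d$. It does not require small $\varepsilon$.

Let $d=m(m+1)/2$, and identify $\mathbb R^d$ with $\mathbb R^m\times\mathbb R^{\binom m2}$. Write $v\wedge u=(v_iu_j-v_ju_i)_{i<j}$. Let $\phi(a)=a\,\varphi(|a|^2)$, where $\varphi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$.

**Theorem 4.1 (Low rank can give no advantage).** *There are $c,C>0$, depending only on $p$, with the following property. Let $m\ge C$, $0<\omega\le1$, $\ell=Cr\sqrt m$, and*
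$$A(a,b)\,v=\big(v,\ \omega\,v\wedge\phi(a/\ell)\big).$$
*This rank-$m$ field is everywhere within $2\omega$ of a constant field in operator norm. Every $(r,p)$-sound scheme for it satisfies $\sup_xD_K(x)\ge c\,\omega\,r\sqrt d$.*

Since $\|A\|\le\sqrt5$, isotropic smoothing is sound for this field with noise $O_p(r\sqrt d)$. For constant $\omega$ it is thus optimal up to a constant. The length $\ell$ is comparable to the radius of the frozen noise cloud, so the planes only have to turn by a constant angle across that cloud.

> **Takeaway.** The saving from a low-rank covariance depends on how nearly its planes fit together into manifolds, and $\beta_x$ measures this.

## 5 Discussion and Conclusion

**Discussion.** Two fields with the same eigenvalues and the same smoothness can require very different amounts of noise. An estimator intended for certification should therefore control the brackets of its planes as well as their pointwise error. The convex quantity $\beta_x$ is a natural penalty for this purpose.

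**Limitations.** Theorem 3.2 requires a $C^2$ factor $A$, so a discontinuous nearest-neighbor estimate must first be replaced by a smooth one. The lower bounds concern schemes that work on a full neighborhood of the input. They do not apply if inputs are promised to lie exactly on a known manifold. We have not optimized the constants or their dependence on $p$, and we do not determine the optimum for every field when $\varepsilon$ is large. Algorithm 1 solves a semidefinite program at each step, and we have not tested it empirically.

**Summary.** One classifier can be certified on a smooth field of local ellipsoids. In the range of Theorem 3.2, the additional noise that this requires is governed, up to constants, by the bracket term $r^2\beta_x$.

## Overview of the Appendix

Section A.1 outlines the arguments. Section A.2 treats the bracket norm, Section A.3 the upper bound, Sections A.4 and A.5 the lower bound, and Section A.6 the example of Theorem 4.1.

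## A Proofs

### A.1 Outline

For the upper bound, we couple the steps (4) at $x$ and at $x+A(x)v$ by shifting $\xi$ by $v$. The two outputs then differ, to leading order, by $G_a(\xi,v)$. Bending cancels the part $q_a$ of this difference, and thickening hides the part $L_aH_a$.

For the lower bound, we lift the problem to a model in which a certified move is
$$\tau_v(u,w)=\big(u+v,\ w+G(v,u+v/2)\big).$$
These maps preserve Lebesgue measure and generate a nilpotent group. The central statement is that an output which hides all the moves $\tau_v$ cannot locate $w$.

**Proposition A.1 (Lower bound in the model).** *Let $G:\mathbb R^m\times\mathbb R^m\to\mathbb R^n$ be bilinear with $|G(u,v)|\le\kappa|u||v|$, and let $0<\delta<1$. Let $(u,w,Y)\in\mathbb R^m\times\mathbb R^n\times\mathbb R^d$ have a density with respect to $du\,dw\,\mu(dy)$, for some probability measure $\mu$. Suppose that*
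$$\mathrm{TV}\big((\tau_v(u,w),Y),\,(u,w,Y)\big)\le1-\delta\qquad\text{for all }|v|\le r,\tag{5}$$
*and that $\mathbb E|w-\hat w(u,Y)|^2\le D^2$ for some measurable $\hat w$. Then*
$$r^2\beta(G)\le\frac{288}{\delta}\Big(\frac{4D}{\sqrt\delta}+\kappa r^2m\Big).$$

After a Fourier transform in $w$, condition (5) forces a certain matrix, linear in the frequency, to have small trace norm. Locating $w$ forces the frequency to have small Fisher information. The noncommutative Khintchine inequality and duality turn these two facts into a decomposition (3).

### A.2 The bracket norm

*Proof of Lemma 3.1.* (i) Homogeneity is clear, and $G-\Omega/2$ is symmetric. Given two decompositions with $b_i=\|L_i\|_F>0$, put $t=b_1/(b_1+b_2)$ and
$$H=(\sqrt t\,H_1,\sqrt{1-t}\,H_2),\qquad L=(L_1/\sqrt t,\ L_2/\sqrt{1-t}).$$
Then $H$ is contractive and $\|L\|_F=b_1+b_2$. This proves the triangle inequality, the case $b_1b_2=0$ being trivial.

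For the upper bound, take $H=\Omega/(2\kappa\sqrt m)$, and let $L$ be $\kappa\sqrt m$ times the projection onto the given subspace. For the lower bound, note that $\|\widehat H\|_F\le\sqrt m$ and $\Omega(u,v)=L(H(u,v)-H(v,u))$. Hence $\|\widehat\Omega\|_1\le2\sqrt m\,\|L\|_F$.

(ii) Take an optimal decomposition. Let $P$ project onto the left singular vectors of $L$ with singular value above $\kappa\sqrt m$. Then $G=(I-P)q+L'H'$, where
$$H'=2^{-1/2}\big(H,\ G/(\kappa\sqrt m)\big),\qquad L'=\sqrt2\,\big((I-P)L,\ \kappa\sqrt m\,P\big).$$
The map $H'$ is contractive. Each singular value $b$ of $L$ becomes $\sqrt2\min\{b,\kappa\sqrt m\}$, which gives both bounds on $L'$. The last claim follows from $\|\widehat G\|_F\le\kappa m$ and $\|L\widehat H\|_F\le\|L\|\sqrt m$. ∎

In (ii), the matrix $L$ can be taken to have $2d+m^2$ columns. The admissible pairs $(L_a,H_a)$ then form nonempty compact sets with closed graph in $a$, so the choice in Section 3.4 can be made Borel.

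We will use twice that, for contractive $H$, $\xi\sim\mathcal N(0,\sigma^2I_m)$ and $|v|\le\sigma$,
$$\mathbb E|H(\xi+v/2,v)|^2\le\sigma^2|v|^2+|v|^4/4\le\tfrac54\sigma^2|v|^2.\tag{6}$$

*Random brackets.* Let $m\ge2$, and let $G$ have independent $\mathcal N(0,\kappa^2/d)$ coefficients. A standard net argument bounds its bilinear norm by $O(\kappa)$ with high probability. With $n=\binom m2$, the matrix $\widehat\Omega$ contains a block $\kappa\sqrt{2/d}\,Z$, where $Z$ is a standard Gaussian $d\times n$ matrix. We have $\mathbb E\operatorname{tr}Z^\top Z=dn$ and $\mathbb E\operatorname{tr}(Z^\top Z)^2=dn(d+n+1)$. Hölder's inequality gives $\mathbb E\|Z\|_1\ge dn/\sqrt{d+n+1}$, and Lemma 3.1(i) yields $\mathbb E\beta(G)\ge c\kappa\sqrt{m\min\{d,m^2\}}$.

Any $G$ of norm $O(\kappa)$ occurs in a $\kappa$-regular field up to a constant factor. For an isometry $A_0$ and a small constant $c$, the field $A(x)u=c\big(A_0u+G(u,\phi(\kappa A_0^\top x))/\kappa\big)$ has $G_0=c^2G$.

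### A.3 Proof of Proposition 3.3

#### A.3.1 One step

The summands of (4) are uncorrelated, and the quadratic one has second moment $\sigma^4\|\widehat q_a\|_F^2/2$. Lemma 3.1(ii) and $\kappa^2\sigma^2m\le\varepsilon_\sigma$ give
$$\mathbb E|\mathrm{Step}_\sigma(x;a,t)-x|^2\le\sigma^2s_x+4\varepsilon_\sigma\sigma^2m+4\sigma^4\beta_a^2+\varepsilon_\sigma^2t^2.\tag{7}$$

Now let $z=x+A(x)v$ with $|v|\le\sigma\le t$. We claim that
$$\mathrm{KL}\big(\mathrm{Step}_\sigma(z;a,t)\,\|\,\mathrm{Step}_\sigma(x;a,t)\big)\le\frac{11|v|^2}{\sigma^2}\Big(1+\frac{|z-a|^2}{t^2}\Big).\tag{8}$$
Let $F(x,\xi)$ denote the first line of (4). Generate the step at $z$ from $\xi\sim\mathcal N(0,\sigma^2I)$ with conditional mean $F(z,\xi)$. Generate the step at $x$ from $\xi\sim\mathcal N(-v,\sigma^2I)$ with conditional mean $F(x,\xi+v)$. The two laws of $\xi$ have divergence $|v|^2/(2\sigma^2)$. The conditional means differ by
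$$(A(z)-A(x))\xi-q_a(\xi+v/2,v)=L_aH_a(\xi+v/2,v)-\tfrac12G_a(v,v)+e,$$
where $e=(A(z)-A(x))\xi-G_a(\xi,v)$. Taylor's theorem and (2) give
$$|e|\le\kappa^2|\xi||v|\big(|v|/2+2|x-a|\big)\le3\kappa^2|\xi||v|\,(t+|z-a|).$$
The three terms of the difference are produced by shifts of $\eta_1,\eta_2,\eta_3$ respectively. By (6), the expected squared length of the combined shift is at most
$$\frac{|v|^2}{\sigma^2}\Big[\frac54+\frac14+18\Big(1+\frac{|z-a|^2}{t^2}\Big)\Big].$$
The chain rule and data processing give (8).

#### A.3.2 The certificate

Each $t_k$ is a function of $a_0,\dots,a_{k-1}$ alone, and $t_k\ge\sigma_1\ge\sigma_2$. Also $\varepsilon_{\sigma_1}\le1/10$ and $s_x\le m$. By (7), on any input $x$ and for $0\le k\le T$,
$$\mathbb E\big[|a_k-x|^2\mid a_0,\dots,a_{k-1}\big]\le t_k^2.\tag{9}$$
Let $z=x+A(x)v$ with $|v|\le r$. Apply the chain rule to $(a_0,\dots,a_T,Y)$, using (8), and (9) for the input $z$. This gives
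$$\mathrm{KL}(K_z\|K_x)\le|v|^2\Big(\frac{1/2+22T}{\sigma_1^2}+\frac{22}{\sigma_2^2}\Big)\le\frac{|v|^2}{4r^2}.$$

We convert this into a certificate as in Dvijotham et al. (2020). Write $\underline p_A=\Phi(b)$. Comparing the planar Gaussian measure of a square with that of its inscribed disc gives $(2\underline p_A-1)^2\ge1-e^{-b^2/2}$. If $K_z(f=c_A)\le1/2$, data processing yields
$$\mathrm{KL}(K_z\|K_x)\ge-\tfrac12\log\big(4\underline p_A(1-\underline p_A)\big)\ge b^2/4.$$
This is impossible when $|v|<r\min\{1,b\}$.

#### A.3.3 The noise

By (2) and Lemma 3.1(i), $\sigma^2\beta_a\le\sigma^2\beta_x+2\varepsilon_\sigma|a-x|$. Together with (9), this gives, for every $\sigma$,
$$\mathbb E\big[4\sigma^4\beta_{a_k}^2+\varepsilon_\sigma^2t_k^2\big]\le8\sigma^4\beta_x^2+33\varepsilon_\sigma^2\,\mathbb Et_k^2.\tag{10}$$
Hence $\mathbb Et_{k+1}^2\le2\sigma_1^2m+8\sigma_1^4\beta_x^2+\tfrac12\mathbb Et_k^2$. By the choice of $T$, we obtain $\mathbb Et_T^2\le5\sigma_1^2m+16\sigma_1^4\beta_x^2$.

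Apply (7) and (10) to the last step, and use $\varepsilon_{\sigma_2}\sigma_1^2=\varepsilon_{\sigma_1}\sigma_2^2\le\sigma_2^2/10$. The result is
$$D_K(x)^2\le\sigma_2^2s_x+21\varepsilon_{\sigma_2}\sigma_2^2m+14\sigma_2^4\beta_x^2,$$
which is the claimed bound. ∎

### A.4 Proof of Proposition A.1

#### A.4.1 Two lemmas

The first lemma is a form of Mehler's formula (see Folland, 1989).

**Lemma A.2.** *Let $B$ be a real antisymmetric $m\times m$ matrix. Let $W(v)$, $v\in\mathbb R^m$, be a strongly continuous family of unitaries with $W(v)W(v')=e^{\frac i2v'^\top Bv}W(v+v')$. If $v\sim\mathcal N(0,V)$, then*
$$\|\mathbb E\,W(v)\|\le\big(1+\tfrac14\|V^{1/2}BV^{1/2}\|_1\big)^{-1}.$$

*Proof.* By substitution we may assume $V=I$. After a rotation, $B$ consists of a zero block and $2\times2$ blocks with off-diagonal entries $\pm b_j$, where $b_j>0$. Then $\mathbb EW(v)$ factors over the blocks, and the zero block contributes norm at most $1$.

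For a block with parameter $b$, the Stone–von Neumann theorem identifies the family with a direct sum of copies of
$$W(v)\psi(t)=e^{ibv_2(t+v_1/2)}\psi(t+v_1)\quad\text{on }L^2(\mathbb R).$$
Its Gaussian average has the positive symmetric kernel $(2\pi)^{-1/2}\exp\big(-(t-t')^2/2-b^2(t+t')^2/8\big)$. This kernel maps $e^{-bt^2/2}$ to $(1+b/2)^{-1}e^{-bt^2/2}$. By the Schur test its norm is at most $(1+b/2)^{-1}$. Finally, $\prod_j(1+b_j/2)\ge1+\|B\|_1/4$. ∎

For real square matrices $M_1,\dots,M_n$, define
$$[M]=\inf\Big\{\operatorname{tr}\Big(\sum_iP_i^*P_i\Big)^{1/2}+\operatorname{tr}\Big(\sum_iQ_iQ_i^*\Big)^{1/2}:\ M_i=P_i+Q_i\Big\},$$
where $P_i,Q_i$ range over complex matrices. The noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991), in the form of Haagerup and Musat (2007, Theorem 2.11), states that $\mathbb E\|\sum_i\pm M_i\|_1\ge[M]/\sqrt3$ for independent uniform signs. Conditioning a Gaussian vector on its signs and using Jensen's inequality gives
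$$\mathbb E\Big\|\sum_i\langle\eta,e_i\rangle M_i\Big\|_1\ge\sqrt{\tfrac2{3\pi}}\,[M]\ge\tfrac13[M].\tag{11}$$

For a density $\rho$ with $\sqrt\rho\in H^1$, the *score* is $\chi=\nabla\rho/\rho$ and the *Fisher matrix* is $\mathbb E\chi\chi^\top$.

**Lemma A.3.** *If $\theta\in\mathbb R^n$ has Fisher matrix at most $I$, then $[M]\le18\,\mathbb E\|\sum_i\theta_iM_i\|_1$.*

*Proof.* Let $N(x)=\|\sum_ix_iM_i\|_1$, and assume $\mathbb EN(\theta)<\infty$. Since $\mathbb E\chi\chi^\top\preceq I$, concavity of $X\mapsto\operatorname{tr}X^{1/2}$ gives $\mathbb E\|\sum_i\chi_iP_i\|_1\le\operatorname{tr}(\sum_iP_i^*P_i)^{1/2}$. The same argument applies to the $Q_i^*$. Hence $\mathbb EN(\chi)\le[M]$.

Put $N_t(x)=\mathbb EN(x+\sqrt t\,\eta)$. For $t>0$ this function has bounded first and second derivatives, and $|\langle\nabla N_t,h\rangle|\le N(h)$. The heat equation and integration by parts give
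$$\frac d{dt}\mathbb EN_t(\theta)=-\frac12\mathbb E\langle\nabla N_t(\theta),\chi\rangle\le\frac{[M]}2.$$
By convexity, symmetry and (11), $N_t(x)\ge N_t(0)\ge\sqrt t\,[M]/3$. Therefore $\sqrt t\,[M]/3\le\mathbb EN(\theta)+t[M]/2$. Take $t=1/9$. ∎

#### A.4.2 The distribution of the frequency

Let $\psi(u,w,y)$ be the square root of the joint density. Let $\hat\psi_\theta\in L^2(du\,d\mu)$ be its unitary Fourier transform in $w$. Then $\rho(\theta)=\|\hat\psi_\theta\|^2$ is a probability density on $\mathbb R^n$.

The function $F(\theta)=e^{i\langle\theta,\hat w\rangle}\hat\psi_\theta$ is the transform of $\psi(u,w+\hat w(u,y),y)$. By Plancherel, $\int\sum_i\|\partial_iF\|^2d\theta\le D^2$. Since $\sqrt\rho=\|F\|$, we have $|\partial_i\sqrt\rho|\le\|\partial_iF\|$. So $\rho$ has a Fisher matrix $J$ with
$$\operatorname{tr}J\le4D^2.$$

Define the antisymmetric matrix $B(\theta)$ by $u^\top B(\theta)v=\langle\theta,\Omega(u,v)\rangle$. The transform of $\psi\circ\tau_v$ is $W_\theta(v)\hat\psi_\theta$, where
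$$\big(W_\theta(v)h\big)(u,y)=e^{i\langle\theta,G(v,u+v/2)\rangle}h(u+v,y).$$
Direct multiplication shows that $W_\theta$ satisfies the relation of Lemma A.2 with $B=B(\theta)$.

Fix $V\succeq0$ with $\operatorname{tr}V\le r^2/2$, and let $N_V(\theta)=\|V^{1/2}B(\theta)V^{1/2}\|_1$. The inner product $\langle\psi,\psi\circ\tau_v\rangle$ is always nonnegative. By (5) and $\sqrt{ab}\ge\min\{a,b\}$, it is at least $\delta$ when $|v|\le r$. For $v\sim\mathcal N(0,V)$ this event has probability at least $1/2$. Plancherel and Lemma A.2 therefore give
$$\int\frac{\rho(\theta)}{1+N_V(\theta)/4}\,d\theta\ge\frac\delta2.$$
Let $\rho_V$ be the integrand, normalized to a probability density. Then
$$\rho_V\le2\rho/\delta,\qquad\mathbb E_{\rho_V}N_V\le8/\delta.\tag{12}$$

Let $\Pi$ project onto the span of the values of $G$. The function $N_V$ depends only on $\Pi\theta$. It is $\kappa r^2$-Lipschitz because $\|B(\theta)\|\le2\kappa|\theta|$. The score of $\rho_V$ is that of $\rho$ minus $\nabla N_V/(4+N_V)$. Hence, for any $\iota>0$, the Fisher matrix of $\rho_V$ is at most
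$$S=\frac4\delta J+\kappa^2r^4\Pi+\iota I,$$
which does not depend on $V$.

Put $B_i=B(S^{-1/2}e_i)$. Applying Lemma A.3 to $S^{1/2}\theta$ with $\theta\sim\rho_V$, and using (12), we obtain
$$\big[(V^{1/2}B_iV^{1/2})_i\big]\le144/\delta\qquad\text{whenever }V\succeq0,\ \operatorname{tr}V\le r^2/2.\tag{13}$$

#### A.4.3 Duality

Equip tuples of real $m\times m$ matrices with the norm $\|\sum_iC_i^\top C_i\|^{1/2}$, which is the operator norm of the stacked matrix. Let $b$ be the distance from $(B_i/2)_i$ to the subspace of symmetric tuples. By duality,
$$b=\max\Big\{\frac12\sum_i\langle\Gamma_i,B_i\rangle:\ \Gamma_i^\top=-\Gamma_i,\ \ \operatorname{tr}R\le1\Big\},\qquad R=\Big(\sum_i\Gamma_i^\top\Gamma_i\Big)^{1/2}.$$

Fix a maximizer. Each $\Gamma_i$ vanishes on $\ker R$ and maps into the range of $R$, so we take inverses on that range. Put
$$V_0=R+\sum_i\Gamma_i^\top R^{-1}\Gamma_i,\qquad\Gamma_i'=V_0^{-1/2}\Gamma_iV_0^{-1/2}.$$
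Since $\sum_i\Gamma_i\Gamma_i^\top=R^2$, we have $\operatorname{tr}V_0=2\operatorname{tr}R\le2$. Since $V_0\succeq R$, we also have
$$\sum_i\Gamma_i^\top V_0^{-1}\Gamma_i\preceq\sum_i\Gamma_i^\top R^{-1}\Gamma_i\preceq V_0.$$
The $\Gamma'_i$ are antisymmetric, so $\sum_i\Gamma_i'\Gamma_i'^\top=\sum_i\Gamma_i'^\top\Gamma_i'\preceq I$. Duality of the operator and trace norms, applied to the $P_i$ and to the $Q_i$, now gives $\sum_i\langle\Gamma_i',M_i\rangle\le[M]$ for every tuple $M$. Using (13) with $V=r^2V_0/4$,
$$2b=\sum_i\langle\Gamma_i',V_0^{1/2}B_iV_0^{1/2}\rangle\le\frac{576}{\delta r^2}.$$

Choose $C_i$ with $C_i-B_i/2$ symmetric and $\sum_iC_i^\top C_i\preceq b^2I$. The bilinear map $\mathcal C(u,v)=(u^\top C_iv)_i$ satisfies $\sum_j|\mathcal C(e_j,v)|^2\le b^2|v|^2$, and $G-S^{1/2}\mathcal C$ is symmetric. Hence $\beta(G)\le b\sqrt{\operatorname{tr}S}$. Finally, $\operatorname{tr}S\le16D^2/\delta+\kappa^2r^4m^2+\iota n$. Letting $\iota\to0$ proves the proposition. ∎

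### A.5 Proof of Theorem 3.2(b)

We need one elementary estimate. If $e:\mathbb R^d\to\mathbb R^d$ is $C^1$ with $\|\nabla e\|\le\lambda\le1/2$, then
$$\mathrm{KL}\big(\eta+e(\eta)\,\|\,\eta\big)=\mathbb E\Big[\tfrac12|e|^2+\operatorname{tr}\nabla e-\log\det(I+\nabla e)\Big]\le\tfrac12\mathbb E|e(\eta)|^2+d\lambda^2.\tag{14}$$
The equality follows from a change of variables and Gaussian integration by parts. The inequality follows from the power series of the logarithm.

#### A.5.1 Setup

Translate so that $x=0$. Write $A_0,G,\Pi,s,\nu$ for the quantities at $0$, and let $G=q+LH$ as in Lemma 3.1(ii). Put
$$\delta=\frac{1-p}2,\quad M=\frac{12}\delta,\quad\sigma=Mr,\quad U=M^2r\sqrt m,\quad\alpha=\sqrt{\frac{\varepsilon m}s},\quad\gamma=\frac{\alpha\nu}{\sqrt d}.$$
Constants in $O(\cdot)$ depend only on $p$. By choosing $c$ we may make $\alpha$ as small as we like in terms of $p$. From $s\le m\le d$ we get
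$$\varepsilon\le\alpha^2,\qquad\kappa r\sqrt m\le\alpha,\qquad\kappa r^2m\le\alpha\nu,\qquad\varepsilon r\sqrt m\le\alpha^2\nu.\tag{15}$$
In particular we may assume $\kappa U\le1/4$.

The map $q'(u,v)=G(v,u)+LH(u,v)$ equals $G(v,u)+G(u,v)-q(u,v)$, so it is symmetric. Lemma 3.1(ii) gives $\|\widehat{q'}\|_F\le3\kappa m$. Draw $u\sim\mathcal N(0,\sigma^2I_m)$ and set
$$w=\tfrac12\big(q'(u,u)-\mathbb Eq'(u,u)\big)+\sigma^2L\eta_0+\gamma\eta_1,\qquad\zeta=\kappa\sigma^2\Pi\eta_2+\gamma\eta_3,\qquad y=w+\zeta.$$
Define a random input by
$$X=X(u,w,\zeta)=\begin{cases}y+A(y)u,&|u|\le U,\\ y+A_0u,&|u|>U.\end{cases}$$
By (15), $\|\zeta\|_{L^2}=O(\alpha\nu)$ and $\|y\|_{L^2}=O(\nu)$. Since $|X-y-A_0u|\le\kappa U|y|$, it follows that
$$\|X-w-A_0u\|_{L^2}=O(\alpha\nu),\qquad\|X\|_{L^2}=O(\nu).\tag{16}$$

For $|v|\le r$ put $Z=X+A(X)v$, so that $|Z|\le2|X|+\nu$. Choose the constant in the radius of $\mathcal B$ so that $X,Z\in\mathcal B$ with probability at least $1-1/M$.

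Let $K$ be sound on $\mathcal B$, with $D=\sup_{\mathcal B}D_K<\infty$. Redefine $K$ outside $\mathcal B$ to add no noise. Then $D_K\le D$ everywhere, and (1) still holds for pairs of points in $\mathcal B$.

Draw $Y\sim K_X$. Given $(u,w)$, the input $X$ is a diffeomorphic image of a nondegenerate Gaussian, so it has a density. The conditional law of $Y$ is therefore absolutely continuous with respect to $\mu=\mathbb EK_\eta$. The pair $(u,w)$ has a density too, so $(u,w,Y)$ has a density as required in Proposition A.1.

#### A.5.2 The output hides the model moves

We verify (5). Fix $|v|\le r$ and write $(u',w')=\tau_v(u,w)$.

**The law of $(u,w)$ is almost invariant.** By the definition of $q'$, the pair $(u',w')$ is obtained from the formula for $(u,w)$ by replacing $u$ with $u+v$ and $\eta_0$ with $\eta_0-H(u+v/2,v)/\sigma^2$. By (6), its divergence from $(u,w)$ is at most $2/M^2$. Pinsker's inequality gives
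$$\mathrm{TV}\big((u',w'),(u,w)\big)\le1/M.\tag{17}$$

**A certified move is almost a model move.** The event $\{|u|\le U,\ |u'|\le U\}$ fails with probability at most $3/M^2$. Fix $u$ in this event. Then
$$Z=y+A(y)u'+h(y),\qquad h(y)=\big(A(y+A(y)u)-A(y)\big)v.$$
Regularity gives
$$|h|\le\kappa Ur,\qquad|h(y)-G_y(v,u)|\le\tfrac12\kappa^2U^2r,\qquad\|\nabla h\|\le2\kappa^2Ur.$$
Since $\kappa U\le1/4$, the map $y\mapsto y+A(y)u'$ is a diffeomorphism. So there is a $C^1$ function $\Delta(y)$ with $Z=y+\Delta+A(y+\Delta)u'$, that is,
$$\Delta=h-\big(A(y+\Delta)-A(y)\big)u'.$$
This identity gives $|\Delta|\le2\kappa Ur$ and then $|\Delta-h|\le2\kappa^2U^2r$. Differentiating it gives $\|\nabla\Delta\|\le\|\nabla h\|+\kappa^2U|\Delta|+\kappa U\|\nabla\Delta\|$. With (2), the error $e(y)=\Delta(y)-G(v,u)$ therefore satisfies
$$|e(y)|\le3\kappa^2Ur\,(U+|y|),\qquad\|\nabla e\|\le4\kappa^2Ur,\qquad\text{where }\kappa^2Ur=\frac{M^2\varepsilon}{\sqrt d}.\tag{18}$$

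By construction, $Z=X(u',w',\zeta')$ with
$$\zeta'=\zeta-\tfrac12G(v,v)+e(w+\zeta).$$
The term $\frac12G(v,v)$ is produced by a shift of $\eta_2$ of length at most $1/(2M^2)$. Given $\eta_2$, the term $e$ is produced by a perturbation of $\eta_3$ to which (14) applies. The divergence of $\zeta'$ from $\zeta$, conditional on $(u,w)$ and integrated over the event, is thus at most
$$\frac1{8M^4}+\frac{9M^4\varepsilon^2\,\mathbb E(U+|y|)^2}{2\alpha^2\nu^2}+16M^4\varepsilon^2=\frac1{8M^4}+O(\alpha^2).\tag{19}$$
The bound uses (18), and the equality uses (15).

**Comparison of the laws.** Let $Y'\sim K_Z$ and $Y''\sim K_{X(u',w',\zeta)}$.

- By (1), the TV distance from $(u',w',Y)$ to $(u',w',Y')$ is at most $p+1/M$.
- By (19) and Pinsker's inequality, the distance from $(u',w',Y')$ to $(u',w',Y'')$ is at most $4/M^2+O(\alpha)$.
- By (17) and data processing, the distance from $(u',w',Y'')$ to $(u,w,Y)$ is at most $1/M$.

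The sum is at most $p+6/M+O(\alpha)$, which is at most $1-\delta$ for small $\alpha$. This proves (5).

#### A.5.3 Conclusion

By (16),
$$D':=\|w+A_0u-Y\|_{L^2}\le D+O(\alpha\nu).$$
Proposition A.1 with $\hat w=Y-A_0u$, together with (15), gives
$$r^2\beta(G)=O(D+\alpha\nu).\tag{20}$$

It remains to bound $r\sqrt s$. Let $P$ project onto the range of $A_0$, and put
$$\Xi=P(w+A_0u-Y)+\kappa\sigma^2\sqrt m\,P\eta_4 .$$
Replacing $(u,w)$ by $\tau_v(u,w)$ adds $A_0v+PG(v,u+v/2)$ to $\Xi$. The second summand has mean length at most $2\kappa r\sigma\sqrt m$. Because of the Gaussian term in $\Xi$, deleting it changes the law by at most $1/M$ in TV. Thus (5) gives
$$\mathrm{TV}(\Xi+A_0v,\ \Xi)\le1-\delta/2\qquad\text{for }|v|\le r.$$

Let $A_0v_j=\sqrt{\lambda_j}\,o_j$ be a singular value decomposition, and take $v=rv_j$. Testing against a half-space normal to $o_j$ shows that $|\langle\Xi,o_j\rangle|\ge r\sqrt{\lambda_j}/2$ with probability at least $\delta/2$. Summing over $j$,
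$$\delta r^2s/8\le\mathbb E|\Xi|^2\le D'^2+\kappa^2\sigma^4m^2.$$
Hence $r\sqrt s=O(D+\alpha\nu)$. Adding (20) gives $\nu=O(D+\alpha\nu)$. For small $\alpha$ this implies $D\ge c\nu$. ∎

### A.6 Proof of Theorem 4.1

Take $\delta$ and $M$ as in Section A.5, and take $C\ge M^2$. Let $k=\omega/\ell$, $n=\binom m2$ and $G(v,u)=k\,v\wedge u\in\mathbb R^n$. Then $|G(v,u)|\le k|u||v|$ and $G(v,v)=0$. The matrix $\widehat\Omega$ contains the block $2kI_n$, so Lemma 3.1(i) gives $\beta(G)\ge kn/\sqrt m$.

Let $K$ be sound with $D=\sup_xD_K(x)<\infty$. For large $t$, draw independently
$$u\sim\mathcal N(0,M^2r^2I_m),\qquad w\sim\mathcal N(0,t^2I_n),\qquad(a,b)\sim\mathcal N(0,t^{-2}I_d).$$
Set $X=(u+a,\ w+b+G(u,a))$ and $Y\sim K_X$. Given $(u,w)$, the input $X$ has a density. As in Section A.5.1, it follows that $(u,w,Y)$ has one.

If $|u+a|\le\ell$, then $A(X)v=(v,G(v,u+a))$. In that case $X+A(X)v$ is exactly the input obtained by replacing $(u,w)$ with $\tau_v(u,w)$. As $t\to\infty$, the condition $|u+a|\le\ell$ fails with probability at most $M^{-2}+o(1)$. Also $\mathrm{TV}(\tau_v(u,w),(u,w))\le1/M+o(1)$, uniformly over $|v|\le r$. By (1), the left side of (5) is at most $p+2/M+o(1)$, which is at most $1-\delta$ for large $t$.

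The second component of $Y$ estimates $w$ with root mean square error at most $D+o(1)$. Proposition A.1 yields
$$kr^2n/\sqrt m=O(D+kr^2m).$$
The left side has order $kr^2m^{3/2}$, so the term $kr^2m$ can be absorbed once $m$ exceeds a constant depending on $p$. Since $d\le m^2$, we conclude that
$$D\ge c'\,kr^2m^{3/2}=\frac{c'}{C}\,\omega\,r\,m\ge c\,\omega\,r\sqrt d.\qquad∎$$
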